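# Rigidity of Function-on-Function Geometric Quantile Regression

Claude

*Autonomous unpublished manuscript*

Quantile regression is valued because it lets a predictor change the shape of the response distribution as well as its location and scale. This paper determines how much of that ability survives for geometric quantiles of a functional response.

We prove that, in an infinite-dimensional Hilbert space, the geometric quantile maps of light-tailed laws with different shapes are linearly independent, even in a single coordinate and on an arbitrarily small ball of indices. Hence a finite series model that is correct on such a ball, for continuously varying conditional laws, is a location-scale model. We then find all such conditional laws for which the model of Li et al. (2026) is correct on a ball of indices, allowing arbitrary unknown link functions. They are location-scale, or they depend on the predictor curve through one scalar. For the linear model we prove rigidity without any moment condition. All three results fail in Euclidean spaces of arbitrarily large dimension.

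Section 1 introduces the model and the assumptions, and Section 2 states the main theorems. Section 3 compares them with earlier work. Section 4 gives their consequences for series models and link function misspecification. Section 5 develops the technical lemmas. The theorems are proved in Section 6, and the remaining statements in Section 7.

## 1 Preliminaries

### 1.1 Geometric Quantiles and Shapes

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space with open unit ball $\mathbb B$. Fix an orthonormal basis $\{\phi_i\}_{i\ge1}$, for instance the functional principal components of the response. For $Y\sim P$ and $\tau\in\mathbb B$, the geometric quantile is
$$Q_P(\tau)=\arg\min_{y\in\mathcal H}\ \big\{\mathbb E(\|y-Y\|-\|Y\|)-\langle\tau,y\rangle\big\}.$$
The objective is coercive, and it is strictly convex when $P$ is not concentrated on a line. In that case the minimizer exists and is unique.

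Two laws have the same *shape* if they are the laws of $Y$ and $b+\sigma Y$ for some $b\in\mathcal H$ and $\sigma>0$. Their quantile maps are then $Q_P$ and $b+\sigma Q_P$. A set $\mathcal T\subset\mathbb B$ is *somewhere dense* if its closure contains a ball.

We write $P_x$ for the law of $Y$ given $X=x$, where $x$ ranges over a subset $D$ of the predictor space, and put $Q(\tau\mid x)=Q_{P_x}(\tau)$. The following assumptions are used.

**$A_1$.** Each law under consideration is atomless and is not concentrated on a line.

**$A_2$.** Each law has $\mathbb E\|Y\|^2<\infty$. There is $\kappa>0$, depending on the law, such that $\mathbb E\exp(\kappa|\langle Y-\mathbb EY,v\rangle|)\le2$ whenever $\operatorname{Var}\langle Y,v\rangle\le1$.

**$A_3$.** The set $D$ is convex, and $x\mapsto P_x$ is continuous for weak convergence of laws.

Assumption $A_2$ is the usual subexponential condition. It holds for all Gaussian laws and their finite mixtures.

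### 1.2 The Structured Operator Class

Li et al. (2026, Subsection S5.1) model the conditional geometric quantile at an index $\tau$ by an operator
$$\mathcal O(x)=\sum_{i\ge1}f_i(\langle\theta_i,x\rangle)\,\phi_i. \tag{1.1}$$
The links $f_i$ are prespecified or, in their Subsection S5.2, estimated by B-splines.

We use a class that contains all these choices. A map on a convex set $D$ is a *ridge* map if it equals $f\circ\ell$ with $\ell:D\to\mathbb R$ affine and $f$ arbitrary. Let $\mathcal G$ consist of all $\mathcal O:D\to\mathcal H$ whose scores $\langle\mathcal O(\cdot),\phi_i\rangle$ are ridge functions. The requirement $Q(\tau\mid\cdot)\in\mathcal G$ lets both the links and the directions vary freely with $i$ and $\tau$.

## 2 Main Results

**Theorem 1.** *Let $P_1,\dots,P_K$ satisfy $A_1$ and $A_2$ and have pairwise different shapes. For every nonzero $\phi\in\mathcal H$, the functions*
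$$1,\ \langle Q_{P_1}(\cdot),\phi\rangle,\ \dots,\ \langle Q_{P_K}(\cdot),\phi\rangle$$
*are linearly independent on every somewhere dense subset of $\mathbb B$.*

Below, $\mathcal E$ is a random element whose law does not depend on $x$, and $m_i(x)=\langle m(x),\phi_i\rangle$.

**Theorem 2.** *Suppose $A_1$–$A_3$ hold. Then $Q(\tau\mid\cdot)\in\mathcal G$ for all $\tau$ in a somewhere dense set if and only if one of the following holds:*

*(a) $P_x$ is the law of $m(x)+\mathcal E$, and each $m_i$ is a ridge function;*

*(b) $P_x$ is the law of $m(x)+\sigma(x)\mathcal E$, where $\sigma>0$ is affine and each $m_i$ is affine or a function of $\sigma$;*

*(c) $P_x$ depends on $x$ only through one real affine function of $x$.*

*In each case $Q(\tau\mid\cdot)\in\mathcal G$ for every $\tau\in\mathbb B$.*

For identity links, neither tail conditions nor continuity are needed.

**Theorem 3.** *Suppose $A_1$ holds and $D$ is convex. The map $x\mapsto Q(\tau\mid x)$ is affine for all $\tau$ in a somewhere dense set if and only if $P_x$ is the law of $m(x)+\sigma(x)\mathcal E$ with $m$ and $\sigma>0$ affine.*

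Thus the slope operators of a correct linear model at any two indices differ by an operator of rank at most one.

**Proposition 1.** *Let $d\ge3$ be odd and $p\ge1$. There are laws $P_x$ on $\mathbb R^d$, indexed by a ball in $\mathbb R^p$ and satisfying $A_1$–$A_3$, that have pairwise different shapes although $Q(\tau\mid x)$ is affine in $x$ for every index $\tau$.*

With $p\ge2$, this shows that each of Theorems 1–3 needs infinite dimension.

**Remark 1.** The theorems concern models that are correct on a ball of indices, however small. They place no restriction on a model for finitely many indices. We do not know whether $A_2$ can be removed from Theorems 1 and 2.

## 3 Differences Between These Results and Existing Work

For a scalar response, any positive combination of quantile functions is a quantile function. This is why the linear model of Koenker and Bassett (1978) can hold at all levels while the conditional shape changes. Geometric quantiles were introduced by Chaudhuri (1996) and used in linear regression by Chakraborty (2003). Chakraborty and Chaudhuri (2014) and Chowdhury and Chaudhuri (2019) developed them for functional data. Li et al. (2026) derive convergence rates when (1.1) is correctly specified, and their explicit true operators come from location models with independent errors. Theorem 2 lists all the examples, under $A_1$–$A_3$, that are valid on a ball of indices.

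The closest structural results are uniqueness theorems. Koltchinskii (1997) showed that geometric quantiles determine a law on $\mathbb R^d$, and González-Sanz and Konen (2026) proved this in Hilbert spaces. Such results rule out the relation $Q_{P_1}=Q_{P_2}$ for distinct laws. Theorem 1 rules out every linear relation among any number of shapes. Lemma 1(iii) is a uniqueness statement of the earlier kind, included for completeness. Konen (2025) recovers a law on $\mathbb R^d$ from its geometric distribution function through a power of the Laplacian, and Proposition 1 uses that idea.

Girard and Stupfler (2017) related extreme geometric quantiles to the covariance matrix. Singha et al. (2026) obtained the next term, which involves third moments. Lemma 3 is an expansion of this type to all orders. Its coefficients are nonlinear in the moments, so comparing them one at a time does not give linear independence. We instead separate the formal series by their branch points.

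Two other classical ideas are used. Lemma 4 is an analogue of the theorem of Brelot and Choquet (1955) on divisors of harmonic polynomials, and its proof uses a weighted Fischer inner product (see Shapiro, 1989). The convexity step in Theorem 3 is modeled on the study of equality in Brunn–Minkowski inequalities for capacity (Colesanti and Salani, 2003).

## 4 Consequences for Series Models and Link Function Misspecification

The first corollary covers polynomial, spline and all other finite expansions in the predictor. It constrains only one response score.

**Corollary 1.** *Suppose $A_1$ and $A_2$ hold. Assume that, for some $\phi\ne0$ and arbitrary real functions $b_l$ and $\theta_l$,*
$$\langle Q(\tau\mid x),\phi\rangle=b_0(x)+\sum_{l=1}^L\theta_l(\tau)b_l(x)$$
*for all $x\in D$ and all $\tau$ in a somewhere dense set. Then the laws $P_x$ have at most $L$ shapes. If $D$ is connected and $x\mapsto P_x$ is weakly continuous, they all have the same shape.*

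Li et al. (2026) suggest enlarging the family of links to reduce the approximation error in their Equation (S5.11). The next result says when this cannot remove the error.

**Corollary 2.** *Suppose $A_1$–$A_3$ hold and none of (a)–(c) holds. Then, for all $\tau$ in an open dense subset of $\mathbb B$,*
$$\inf_{\mathcal O\in\mathcal G}\ \sup_{x\in D}\|\mathcal O(x)-Q(\tau\mid x)\|>0.$$

For example, let $\mathcal E$ be a Brownian motion independent of $X$, and let
$$Y(t)=\Big\{1+\int_0^1\beta(t,s)X(s)\,ds\Big\}\mathcal E(t).$$
Take a bounded kernel $\beta$ of rank at least two, and let $D$ be a small ball around zero in $L_2([0,1])$. Every pointwise conditional quantile is affine in $x$. However, the variance function shows that none of (a)–(c) holds. The geometric model is therefore misspecified on an open dense set of indices, whatever links are used.

## 5 Technical Lemmas

### 5.1 Adding One Dimension

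Let $\widetilde{\mathcal H}=\mathcal H\oplus\mathbb R$ and $\phi_0=(0,1)$, and identify $Y$ with $(Y,0)$. We write points as $z=(y,r)$ and indices as $\xi=(\tau,s)$. Put
$$G_P(z)=\mathbb E(\|z-Y\|-\|Y\|),\qquad \mathbb B_+=\{\xi:\|\xi\|<1,\ s>0\}.$$
Let $\widetilde Q_P=(y_P,r_P)$ be the geometric quantile map of $P$ in $\widetilde{\mathcal H}$.

**Lemma 1.** *For laws satisfying $A_1$, the following hold.*

*(i) The map $\widetilde Q_P$ is a real analytic bijection from $\mathbb B_+$ onto $\{r>0\}$. Its derivative $J_P$ is positive, self-adjoint and invertible. With $w_P=r_P/s$,*
$$\operatorname{tr}\,(I-w_PJ_P^{-1})=1. \tag{5.1}$$

*(ii) Both $\widetilde Q_P(\xi)$ and $J_P(\xi)$ are jointly continuous in $\xi\in\mathbb B_+$ and $P$.*

*(iii) If $\widetilde Q_{P'}=(b,0)+\sigma\widetilde Q_P$ on a nonempty open subset of $\mathbb B_+$, with $\sigma>0$, then $P'$ is the law of $b+\sigma Y$.*

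*(iv) The laws of a given shape form a relatively closed set for weak convergence.*

*Proof.* (i) The function $r\mapsto G_P(y,r)$ is even. Since $P$ is atomless, its derivative at zero exists and vanishes. Hence $r_P>0$ when $s>0$.

For $r>0$, put $R=\|z-Y\|\ge r$ and $\nu=(z-Y)/R$. The function $a\mapsto\|z+a-Y\|-R$ extends holomorphically to the complex ball $\|a\|<r/4$, with a bound independent of $Y$. So $G_P$ is analytic on $\{r>0\}$, and
$$\nabla G_P=\mathbb E\nu,\qquad \nabla^2G_P=\mathbb E\{R^{-1}(I-\nu\otimes\nu)\}.$$
The unit vector $\nu$ is nonconstant and has positive last coordinate, so $\nabla G_P(z)\in\mathbb B_+$. The last coordinate of $\nabla G_P(z)=\xi$ reads $\mathbb ER^{-1}=s/r$. Therefore $I-w_P\nabla^2G_P=w_P\mathbb E(R^{-1}\nu\otimes\nu)$. This operator is positive, has trace one and has rank at least two, so its norm is less than one. The analytic inverse function theorem gives (i).

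(ii) Locally in $z$, the integrands of $\nabla G_P$ and $\nabla^2G_P$ are bounded and Lipschitz in $(z,Y)$. Both expectations are thus jointly continuous in $(z,P)$. Apply the inverse function theorem with a continuous parameter.

(iii) By equivariance, take $b=0$ and $\sigma=1$. Analyticity gives $\nabla G_P=\nabla G_{P'}$ on $\{r>0\}$. Hence the quantity
$$\mathbb E(r^2+\|y-Y\|^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tr^2}\,\mathbb Ee^{-t\|y-Y\|^2}dt$$
is the same for both laws. By uniqueness of Laplace transforms, so is the law of $\|y-Y\|$ for each $y$. For a unit vector $v$, we have $\lambda-\|\lambda v-Y\|\to\langle v,Y\rangle$ as $\lambda\to\infty$. All one-dimensional marginals therefore agree.

(iv) Suppose the laws $P_n$ of $b_n+\sigma_nY$ converge to $P'$. By (ii), $\sigma_n=r_{P_n}(\xi)/r_P(\xi)$ has a positive limit, and then $b_n$ converges. □

Infinite dimension enters through the next lemma. It shows that the added direction is already visible inside $\mathcal H$.

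**Lemma 2.** *Let $P_n\to P$ weakly, with all laws satisfying $A_1$. Let $s\ge0$ and $\|\tau\|^2+s^2<1$, and let $\tau_n\in\mathbb B$ satisfy $\|\tau_n-\tau-s\phi_n\|\to0$. Then $y_n=Q_{P_n}(\tau_n)$ converges weakly to $y_P(\tau,s)$, and $\langle y_n,\phi_n\rangle\to r_P(\tau,s)$.*

*Proof.* As a function of $Y$, the integrand of $G_P(z)$ is $2$-Lipschitz and bounded by $\|z\|$. Thus $G_{P_n}\to G_P$ uniformly on bounded sets. Also $G_P(z)/\|z\|\to1$ as $\|z\|\to\infty$, and $\lim\|\tau_n\|<1$. The convex objective defining $y_n$ vanishes at zero and is eventually positive on a fixed large sphere. So $(y_n)$ is bounded.

Take any subsequence along which $y_n\to y'$ weakly, $\langle y_n,\phi_n\rangle\to a$ and $\|y_n-y'\|\to b$. Then $b\ge|a|$, and $\|y_n-Y\|^2\to\|y'-Y\|^2+b^2$. The minimum values therefore tend to
$$G_P(y',b)-\langle\tau,y'\rangle-sa\ \ge\ G_P(y',b)-\langle\tau,y'\rangle-sb.$$
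The values at the competitors $y_P+r_P\phi_n$ tend to the minimum of the objective in $\widetilde{\mathcal H}$. By uniqueness, $(y',b)=(y_P,r_P)$ and $sa=sb$. If $s=0$, then $b=r_P=0$. In either case $a=r_P$. □

If the closure of $\mathcal T$ contains the ball with center $\tau_0$ and radius $\kappa$, put
$$U=\{(\tau,s):s>0,\ \|\tau-\tau_0\|+s<\kappa\}\subset\mathbb B_+. \tag{5.2}$$
For each point of this open set, the sequence $\tau_n$ in Lemma 2 can be chosen in $\mathcal T$.

### 5.2 Expansion at Extreme Indices

In Subsections 5.2 and 5.3, all laws satisfy $A_1$ and $A_2$. A law is *standardized* if $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1$. Each shape contains exactly one standardized law. We denote its covariance operator by $\Sigma$, and put
$$S(u)=\langle\Sigma u,u\rangle,\qquad\Gamma=\{u\in\mathcal H:S(u)=1\}.$$
The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ lie in $(0,1)$ and sum to one. Let $e_a$ be corresponding orthonormal eigenvectors.

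By $A_2$ and Minkowski's inequality, $\|Y\|$ has all moments. The *moment of order $k$* is the form $u\mapsto\mathbb E\langle u,Y\rangle^k$. By $A_2$, these forms determine the law.

With $A=\langle u,Y\rangle$, define polynomials $p_k$ by the formal expansion
$$\mathbb E(1-2tA+t^2\|Y\|^2)^{1/2}=1+\sum_{k\ge2}p_k(u)t^k. \tag{5.3}$$
For $u\in\mathbb B$, put $\omega=(u,\sqrt{1-\|u\|^2})$ and $\rho_P(\epsilon;u)=\langle\widetilde Q_P((1-\epsilon)\omega),\omega\rangle$.

**Lemma 3.** *For each standardized law there is a formal series $\psi(t;u)=\sum_{k\ge2}a_k(u)t^k$, whose coefficients are continuous polynomials on $\mathcal H$, with the following properties.*

*(i) The polynomial $a_k-(k-1)p_k$ depends only on moments of order less than $k$. Moreover, $a_2=(1-S)/2$, $a_3=2p_3$, and*
$$a_4=-\tfrac38\big\{\mathbb E(5A^4-6A^2\|Y\|^2+\|Y\|^4)+4\|\Sigma u\|^2-4S(u)^2\big\}.$$

*(ii) For $u\in\mathbb B$, let $t_P(\delta;u)=a_2^{-1/2}\delta+\cdots$ be the formal solution of $\psi(t;u)=\delta^2$. Then $1/t_P(\delta;u)$ is the asymptotic expansion of $\rho_P(\delta^2;u)$ as $\delta\downarrow0$.*

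*(iii) Replacing $Y$ by $-Y$ replaces $\psi(t;u)$ by $\psi(-t;u)$, and $t_P(\delta;u)$ by $-t_P(-\delta;u)$.*

*Proof.* Put $\nu(v)=v/\|v\|$ and $z=\widetilde Q_P((1-\epsilon)\omega)$. Then $\mathbb E\|\nu(z-Y)-\omega\|^2=2\epsilon$. If $z$ stayed bounded along a sequence $\epsilon\to0$, the component of $z-Y$ orthogonal to $\omega$ would tend to zero in probability. Then $Y^\perp=Y-A\omega$ would be constant. This is impossible, because projection along $\omega$ is injective on $\mathcal H$. Hence $\|z\|\to\infty$, and consequently $\nu(z)\to\omega$.

Write $t=1/\rho_P$ and $tz=\omega+\beta$ with $\beta\perp\omega$. Then $t>0$ eventually, $(t,\beta)\to0$, and
$$\mathbb E\,\nu(\omega+\beta-tY)=(1-\epsilon)\omega. \tag{5.4}$$
The Taylor polynomial of degree $L$ of
$$\nu(\omega+v)=(\omega+v)(1+2\langle\omega,v\rangle+\|v\|^2)^{-1/2}$$
has error $O(\|v\|^{L+1})$ for all $v\ne-\omega$, since $\nu$ is bounded. So (5.4) may be expanded to any order. As $\mathbb EY=0$, its left side is $\omega+\beta$ plus terms of degree at least two in $(\beta,t)$.

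The component orthogonal to $\omega$ gives $\beta=O(t^2)$. Successive substitution gives an expansion $\beta\sim\sum_{j\ge2}\beta_jt^j$, where $\beta_j$ involves moments of order at most $j$. By induction, $\beta_j$ is an $\mathcal H$-valued polynomial in $u$ plus a real polynomial in $u$ times $\omega$. In particular,
$$\beta_2=\mathbb E(AY^\perp)=\Sigma u-S(u)\omega.$$

The component along $\omega$ now gives $\epsilon\sim\psi(t;u)$, with polynomial coefficients. Inverting this expansion proves (ii). The terms free of $\beta$ are
$$1-(1-t\partial_t)\mathbb E\|\omega-tY\|\sim\sum_{k\ge2}(k-1)p_kt^k.$$
The other terms contribute to $a_k$ only through lower moments. The first coefficients follow by expanding
$$1-\mathbb E\{1+\|\beta-tY^\perp\|^2(1-tA)^{-2}\}^{-1/2}.$$
Here $\beta$ first contributes at order four, and
$$a_4=\tfrac32\mathbb EA^2\|Y^\perp\|^2-\tfrac38\mathbb E\|Y^\perp\|^4-\tfrac32\|\beta_2\|^2.$$
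This is the formula in (i). Finally, the formal equations are invariant under $(t,Y)\mapsto(-t,-Y)$, which gives (iii). □

The ellipsoid $\Gamma$, on which $a_2$ vanishes, lies outside $\mathbb B$. The next lemma shows that it still detects every difference between two laws.

**Lemma 4.** *Let $P\ne P'$ be standardized laws with the same covariance. Let $k\ge3$ be the first order at which their moments differ. Then $a_l=a_l'$ for $l<k$, and $a_k-a_k'$ does not vanish identically on $\Gamma$.*

*Proof.* Lemma 3 gives the first claim, and $a_k-a_k'=(k-1)q$ with $q=p_k-p_k'$. Write $q=\sum_jq_j$, where $q_j$ is homogeneous of degree $k-2j$. Each $q_j$ is a constant multiple of the difference of $\mathbb E(\|Y\|^{2j}A^{k-2j})$ under the two laws. For $j=0$ the constant is $\binom{1/2}{k}(-2)^k\neq0$, so $q\ne0$. Suppose that $q$ vanishes on $\Gamma$.

*Step 1: a recursion.* All polynomials below depend only on the coordinates $u_a=\langle u,e_a\rangle$. Let $\Delta=\sum_a\partial_a^2$. The square root in (5.3) is annihilated by $\Delta-\sum_{a,b}u_au_b\partial_a\partial_b+t^2\partial_t^2$. Comparing homogeneous parts gives
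$$\Delta q_j+(j+1)(4k-4j-6)q_{j+1}=0.$$
Equivalently, the polynomial $\hat q(u,v)=\sum_jv^jq_j(u)$ satisfies
$$\{\Delta+4(u\cdot\nabla)\partial_v+4v\partial_v^2+2\partial_v\}\hat q=0.$$

Set $F(u,W)=\hat q(u,W+S(u))=\sum_jW^jF_j(u)$. Then $F_j$ is homogeneous of degree $k-2j$. Since $F_0=q$ on $\Gamma$, homogeneity gives $F_0=0$. Define
$$\mu_a=\lambda_a(1-\lambda_a),\qquad C(u)=\sum_a\mu_au_a^2,\qquad N=\sum_a(1-\lambda_a)u_a\partial_a.$$
Using $\nabla S=2\Sigma u$ and $\Delta S=2$, the equation becomes $\Delta F+4N\partial_WF+4(W-C)\partial_W^2F=0$. Thus, for $j\ge0$,
$$\Delta F_j+4(j+1)(N+j)F_{j+1}-4(j+1)(j+2)\,CF_{j+2}=0. \tag{5.5}$$

*Step 2: an inner product.* Declare the monomials orthogonal, with $\|u^\alpha\|_*^2=\alpha!\prod_a\mu_a^{-\alpha_a/2}$. In each fixed degree this is, up to a constant, the Hilbert–Schmidt norm of a symmetric tensor after rescaling the coordinates. Hence multiplication is a bounded bilinear map in fixed degrees. Both $S$ and $C$ have finite norm, because $\sum_a\lambda_a^2/\mu_a$ and $\sum_a\mu_a$ are finite. Checking on monomials shows that $\Delta$ is the adjoint of multiplication by $C$.

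Each $F_j$ also has finite norm. To see this, let $Y^\circ$ be an independent copy of $Y$. The restriction of $\mathbb E(\|Y\|^{2j}A^l)$ to the first $d$ coordinates has squared norm
$$l!\ \mathbb E\Big\{\|Y\|^{2j}\|Y^\circ\|^{2j}\Big(\sum_{a\le d}\mu_a^{-1/2}Y_aY_a^\circ\Big)^l\Big\}.$$
Given $Y^\circ$, the inner sum is a linear form in $Y$ with variance at most $\|Y^\circ\|^2/(1-\lambda_1)$. By $A_2$ and the Cauchy–Schwarz inequality, the display is bounded uniformly in $d$. So the $q_j$, and hence the $F_j$, have finite norm.

*Step 3: positivity.* Put $\kappa_0=1$ and $\kappa_{j+1}=4(j+1)(j+2)\kappa_j$. Pair (5.5) with $\kappa_jF_{j+1}$ and sum over $j$. Since $F_0=0$, the terms containing $\Delta$ and $C$ cancel, leaving
$$\sum_{j\ge0}\kappa_j(j+1)\,\langle(N+j)F_{j+1},F_{j+1}\rangle_*=0.$$
The operator $N$ is diagonal in the monomials, with positive eigenvalues on the nonconstant ones. Since $F_1$ has degree $k-2\ge1$, every $F_j$ vanishes. Then $q=0$, a contradiction. □

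**Lemma 5.** *For a standardized law, $a_4$ does not vanish identically on $\Gamma$.*

*Proof.* Suppose it does, and put $\gamma_a=\lambda_a^{-1/2}\langle Y,e_a\rangle$. Evaluate $a_4$ at $\lambda_a^{-1/2}e_a$, multiply by $\lambda_a$ and sum over $a$. Since $\|Y\|^2=\sum_a\lambda_a\gamma_a^2$, we get
$$\tfrac52\sum_{a\ne b}\lambda_a\lambda_b\,\mathbb E(\gamma_a^2-\gamma_b^2)^2=4\sum_{a\ne b}\lambda_a\lambda_b. \tag{5.6}$$
For $a\ne b$, the ellipse $\lambda_a^{-1/2}e_a\cos\vartheta+\lambda_b^{-1/2}e_b\sin\vartheta$ lies in $\Gamma$. The fourth Fourier coefficient of $a_4$ along it vanishes, so $\mathbb E(\gamma_a+\mathrm i\gamma_b)^4=0$. Taking real parts gives
$$\mathbb E(\gamma_a^2-\gamma_b^2)^2=\tfrac12\mathbb E(\gamma_a^2+\gamma_b^2)^2\ge2.$$
The left side of (5.6) is then at least $5\sum_{a\ne b}\lambda_a\lambda_b$. This is a contradiction, since the sum is positive. □

### 5.3 Separation by Branch Points

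**Lemma 6.** *Let $P_1,\dots,P_K$ be distinct standardized laws, and write $t_i=t_{P_i}$. Suppose that $\sum_ic_i/t_i(\delta;u)=0$ as a formal Laurent series for all $u$ in a nonempty open subset of $\mathbb B$. Then all $c_i$ vanish.*

*Proof.* It suffices to show that $c_1=0$. We will find a branch point of $t_1$ at which every other $t_i$ is regular. The series may diverge, so the argument is algebraic.

*Step 1: moving to the ellipsoid.* Let $\Gamma$ be the ellipsoid of $P_1$. We can choose $u_0\in\Gamma$ with the following three properties.

- If $\Sigma_i\ne\Sigma_1$, then $a_{i,2}(u_0)\ne0$. Put $n_i=2$.
- If $\Sigma_i=\Sigma_1$, then either $a_{i,3}(u_0)\ne0$, or $a_{i,3}\equiv0$ and $a_{i,4}(u_0)\ne0$. Put $n_i=3$ or $4$ accordingly, and $\alpha_i=a_{i,n_i}(u_0)$.
- If $i\ne j$ and $\Sigma_i=\Sigma_j=\Sigma_1$, the first nonzero coefficient of $\psi_i-\psi_j$ is nonzero at $u_0$.

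Indeed, these conditions involve finitely many polynomials, and none vanishes identically on $\Gamma$. For the first this follows from homogeneity, and for the third from Lemma 4. For the second, apply Lemma 4 to $P_i$ and its reflection when the third moment is nonzero, and Lemma 5 otherwise. Composing with $u\mapsto u/\sqrt{S_1(u)}$ gives nonzero analytic functions on the connected set $\{S_1>0\}$, so their product is nonzero somewhere.

The coefficients of $1/t_i$ are polynomials in $u$ and $a_{i,2}(u)^{-1/2}$. The assumed relation therefore holds on all of $\mathbb B$. Restrict it to $u=\lambda u_0$. Continue each coefficient in complex $\lambda$ from $0$ to a punctured neighborhood of $1$, avoiding the zeros of the $a_{i,2}$, and put $\lambda=\sqrt{1-2\zeta}$. Then $a_{1,2}=\zeta$ and $\psi_i\in\mathbb C[[\zeta,T]]$. When $n_i\ge3$,
$$\psi_i(T)=\zeta T^2+\alpha_iT^{n_i}\{1+O(\zeta,T)\}.$$

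Each $t_i$ is now an element of $\Omega=\mathbb C((\zeta^{1/2}))[[\delta]]$ of order one in $\delta$, with $\psi_i(t_i)=\delta^2$. Laws with equal covariances give equal leading coefficients. From here on, $\psi_i'$ denotes $\partial_T\psi_i$. Differentiating the relation in $\delta$ and clearing denominators gives
$$\sum_ic_i\prod_{l\ne i}t_l^2\,\psi_l'(t_l)=0. \tag{5.7}$$

*Step 2: critical values.* Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $\zeta$. Write $a\approx b$ when $a/b-1$ has positive order. A *critical point* of $\psi_i$ is a nonzero $T\in\mathbb K$ of positive order with $\psi_i'(T)=0$.

There are none when $n_i=2$. When $n_i=n\ge3$, they exist by the Weierstrass preparation theorem, and they satisfy
$$T^{n-2}\approx-\frac{2\zeta}{n\alpha_i},\qquad\psi_i(T)\approx\Big(1-\frac2n\Big)\zeta T^2,\qquad\psi_i''(T)\approx-2(n-2)\zeta. \tag{5.8}$$

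Suppose that $i\ne j$, and that critical points $T$ of $\psi_i$ and $T^*$ of $\psi_j$ satisfy $\psi_i(T)=\psi_j(T^*)$. By (5.8), $n_i=n_j=n$ and $T^*\approx\pm T$. We claim that the sign is negative.

Suppose instead that $T^*\approx T$, and put $e=\operatorname{ord}T$. By Step 1, the series $\psi_j-\psi_i$ is a unit times the $k$th power of its variable, for some $k$. Hence $\psi_j(T^*)-\psi_i(T^*)$ has order exactly $ke$, and $\psi_i'(T^*)$ has order at least $(k-1)e$. For $l\ge2$, the derivative $\psi_i^{(l)}(T)$ has order at least $(n-l)e$, with equality for $l=2$. As $\operatorname{ord}(T^*-T)>e$, Taylor expansion at $T$ shows that either $T^*=T$ or
$$\psi_i(T^*)-\psi_i(T)\approx\tfrac12\psi_i'(T^*)(T^*-T).$$
In both cases this difference has order greater than $ke$. So $\psi_j(T^*)\ne\psi_i(T)$, which proves the claim.

Fix a critical point $T_1$ of $\psi_1$. Call $j\ne1$ a *partner* if $\psi_j$ has a critical point with value $\psi_1(T_1)$. Any such point is $\approx-T_1$. Applying the claim to two partners shows that there is at most one.

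*Step 3: specialization.* The subring $B=\mathbb C[[\zeta,t_1]]$ of $\Omega$ is a power series ring in two variables. By Weierstrass preparation, $\psi_i(T)-\psi_1(t_1)$ is a unit of $B[[T]]$ times a distinguished polynomial $W_i\in B[T]$ of degree $n_i$. Since $W_i(t_i)=0$, the ring $B[t_2,\dots,t_K]$ is integral over $B$. By Weierstrass division it contains each $\psi_i'(t_i)$.

Let $\chi:B\to\mathbb K$ be the substitution $t_1\mapsto T_1$. A homomorphism into an algebraically closed field extends to every integral extension. For any extension of $\chi$ to $B[t_2,\dots,t_K]$, the element $T_i=\chi(t_i)$ is a root of $\chi(W_i)$, and so has positive order. Weierstrass division gives $\chi(f(t_i))=f(T_i)$ for all $f\in\mathbb C[[\zeta,T]]$. Thus $\psi_i(T_i)=\psi_1(T_1)\ne0$, so $T_i\neq0$. Applying $\chi$ to (5.7) gives
$$c_1\prod_{i\ge2}T_i^2\,\psi_i'(T_i)=0.$$
If there is no partner, then $c_1=0$. If there is a partner $j$, it suffices to extend $\chi$ first to $B[t_j]$ in such a way that $T_j\not\approx-T_1$.

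*Step 4: choosing the partner's branch.* Put $n=n_1=n_j$. Let $M\in B[T]$ be the monic minimal polynomial of $t_j$, and let $d$ be its degree. Since $B$ is a unique factorization domain, $M$ divides $W_j$ in $B[T]$ and $B[t_j]\cong B[T]/(M)$. We may therefore send $t_j$ to any root of $\chi(M)$.

Give $\zeta,t_1,T$ the weights $n-2,1,1$. The lowest weight in $W_j$ is $n$. Lowest weights add under multiplication, and that of a monic polynomial is at most its degree. So the lowest weight in $M$ is $d$. With $\eta=\zeta^{1/(n-2)}$, it follows that
$$\overline M(\eta,V,Z)=\eta^{-d}M(\eta^{n-2},\eta V,\eta Z)$$
belongs to $\mathbb C[V,Z][[\eta]]$ and is monic in $Z$. Let $M_0(V,Z)$ be its value at $\eta=0$.

The series $V=t_1/\eta$ and $Z=t_j/\eta$ have the same leading coefficient, and
$$Z^2+Z^n\{\alpha_j+O(\eta)\}=V^2+V^n\{\alpha_1+O(\eta)\}.$$
Taking square roots and inverting shows that $Z\in\mathbb C[[\eta,V]]$. Now set $\eta=0$ in the identity $\overline M(\eta,V,Z)=0$. We find that $M_0$ vanishes on the branch $Z=V+O(V^2)$ of the curve
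$$Z^2+\alpha_jZ^n=V^2+\alpha_1V^n.$$
Let $V_1\neq0$ be the constant term of $T_1/\eta$. There are two cases.

- If $n=4$, then $\alpha_j=\alpha_1$ by (5.8). The branch is $Z=V$, so $M_0(V_1,V_1)=0$.
- If $n=3$, then $\alpha_j=-\alpha_1$ and $V_1=-2/(3\alpha_1)$. The branch lies on the conic $Z-V=\alpha_1(Z^2-ZV+V^2)$. This conic is irreducible, because it does not contain its tangent line at the origin. So $M_0$ vanishes on all of it, including the point $(V_1,V_1/2)$.

The monic polynomial $\overline M(\eta,T_1/\eta,Z)$ reduces to $M_0(V_1,Z)$. Hence $\chi(M)$ has a root $\approx T_1$ or $\approx T_1/2$. Taking this root as $T_j$ completes the proof. □

For a standardized law, define $h_P(\xi)=\sup_z\{\langle\xi,z\rangle-\mathbb E\|z-Y\|\}$. Then $\nabla h_P=\widetilde Q_P$ on $\mathbb B_+$. Jensen's inequality gives $\|z\|\le\mathbb E\|z-Y\|\le(\|z\|^2+1)^{1/2}$, and therefore
$$-(1-\|\xi\|^2)^{1/2}\le h_P(\xi)\le0. \tag{5.9}$$

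**Lemma 7.** *Fix $i\ne j$ in $\{0,1,2,\dots\}$. Suppose that, as $P$ ranges over a family of laws, the functions $\langle J_P(\cdot)\phi_i,\phi_j\rangle$ span a finite-dimensional space on a nonempty open subset of $\mathbb B_+$. Then the family has finitely many shapes.*

*Proof.* Otherwise there are standardized laws $P_1,\dots,P_K$, none equal to another or to the reflection of another, and a nontrivial combination $\Lambda=\sum_lc_lh_{P_l}$ with $\partial_{\phi_i}\partial_{\phi_j}\Lambda=0$. By analyticity this equation holds on all of $\mathbb B_+$.

Take any $u$ for which the coordinates $\omega_i,\omega_j$ of $\omega$ are positive, and let $0<\kappa<\min(\omega_i,\omega_j)$. For $\xi=(1-\epsilon)\omega$ and small $\epsilon>0$, integration over a rectangle gives
$$\Lambda(\xi)=\Lambda(\xi-\kappa\phi_i)+\Lambda(\xi-\kappa\phi_j)-\Lambda(\xi-\kappa\phi_i-\kappa\phi_j).$$
At $\epsilon=0$, the three arguments on the right still lie in $\mathbb B_+$. So $\Lambda((1-\epsilon)\omega)$ extends analytically to $\epsilon=0$. The same holds for its derivative $-\sum_lc_l\rho_{P_l}(\epsilon;u)$.

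Consequently the series $\sum_lc_l/t_{P_l}(\delta;u)$ is even in $\delta$. Writing $\check P_l$ for the reflection of $P_l$, Lemma 3(iii) gives
$$\sum_lc_l\big(1/t_{P_l}+1/t_{\check P_l}\big)=0$$
for an open set of $u$. Lemma 6 forces all $c_l$ to vanish, a contradiction. □

### 5.4 Ridge Maps

A polytope is the convex hull of finitely many points. We identify its relative interior with an open convex subset $D_0$ of some $\mathbb R^p$. A map on $D_0$ is a ridge map exactly when it is invariant along $\theta^\perp$ for some unit vector $\theta$, called its direction. *Sufficiently large* polytopes are those containing some fixed finite set.

**Lemma 8.** *(i) A nonconstant continuous ridge map from $D_0$ to a metric space has a unique direction, up to sign.*

*(ii) If $F_n$ are ridge functions on $D_0$ and $F_n(x_n)\to F(x)$ whenever $x_n\to x$ in $D_0$, then $F$ is a ridge function.*

*(iii) Let $F$ be a continuous map from a convex set $D$ to a metric space. If $F$ is a ridge map on the relative interior of every sufficiently large polytope in $D$, then $F=f\circ\ell$ on $D$. If $F$ is nonconstant, $\ell$ is unique up to an affine change.*

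*Proof.* (i) Invariance along two different hyperplanes makes the map locally constant.

(ii) Pass to a subsequence along which the directions $\theta_n$ converge to some $\theta$. If $x'-x\perp\theta$, choose $x_n'\to x'$ with $x_n'-x\perp\theta_n$, and take limits.

(iii) We may assume that $F(x_0)\ne F(x_1)$ for some $x_0,x_1$. By continuity, invariance along a hyperplane extends from the relative interior to the whole polytope. On each sufficiently large polytope containing $x_0$ and $x_1$, part (i) gives a unique admissible affine $\ell$ with $\ell(x_0)=0$ and $\ell(x_1)=1$. These functions are consistent under inclusion, and so define $\ell$ on $D$. □

## 6 Proofs of the Main Theorems

### 6.1 Proof of Theorem 1

*Proof.* By equivariance, we may assume that the laws are standardized. Suppose that $\sum_ic_i\langle Q_{P_i},\phi\rangle=c_0$ on a somewhere dense set, and put $\Lambda=\sum_ic_ih_{P_i}$. Lemma 2 gives $\partial_\phi\Lambda=c_0$ on the open set (5.2). Analyticity extends this equation to $\mathbb B_+$.

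Every point of $\mathbb B_+$ lies on a chord parallel to $\phi$ whose endpoints are on the unit sphere. On this chord $\Lambda$ is affine, and by (5.9) it tends to zero at both ends. Hence $c_0=0$ and $\Lambda=0$. Radial differentiation gives $\sum_ic_i\rho_{P_i}(\epsilon;u)=0$ for all $u\in\mathbb B$. By Lemmas 3(ii) and 6, all $c_i$ vanish. □

### 6.2 Proof of Theorem 2

*Proof.* In each of the cases (a)–(c), all scores of $Q(\tau\mid\cdot)$ are ridge functions for every $\tau$. This is immediate in case (c), and follows from equivariance in the other two.

Conversely, suppose that $Q(\tau\mid\cdot)\in\mathcal G$ on a somewhere dense set $\mathcal T$. Steps 1–3 show that (c) holds if the $P_x$ have more than one shape. Step 4 treats a common shape.

*Step 1: differentiating the ridge condition.* Take a polytope in $D$ containing two points with different shapes. By Lemma 1(iv), its relative interior $D_0\subset\mathbb R^p$ also carries more than one shape. By Lemma 8(iii), it suffices to prove that $x\mapsto P_x$ is a ridge map on $D_0$.

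For $i\ge0$ and $\xi$ in the set $U$ of (5.2), put $q_i(\xi,x)=\langle\widetilde Q_{P_x}(\xi),\phi_i\rangle$. Choose $\tau_n\in\mathcal T$ as in Lemma 2. For $i\ge1$, the ridge functions $\langle Q(\tau_n\mid\cdot),\phi_i\rangle$ converge to $q_i(\xi,\cdot)$ in the sense of Lemma 8(ii). The ridge functions $\langle Q(\tau_n\mid\cdot),\phi_n\rangle$ converge to $q_0(\xi,\cdot)$ in the same sense. So every $q_i(\xi,\cdot)$ is a ridge function.

Let $U_i$ be the open set of $\xi\in U$ for which $q_i(\xi,\cdot)$ is nonconstant, and let $\theta_i(\xi)$ be its direction. Locally on $U_i$, this direction can be chosen of class $C^1$. Indeed, for a suitable test function $g$, the vector $\int q_i(\xi,x)\nabla g(x)\,dx$ is nonzero and parallel to $\theta_i(\xi)$, and it is $C^1$ in $\xi$ by Lemma 1(ii).

Below, $\partial_a$ is a derivative in $\xi$, and $\partial_v$ is a distributional derivative in $x$. Suppose that, near a point $\xi_0$, the function $q_i(\xi,\cdot)$ is invariant along $\theta(\xi)^\perp$ for a $C^1$ unit field $\theta$. For $v\perp\theta(\xi_0)$, the $x$-derivative of $q_i$ along $v-\langle v,\theta(\xi)\rangle\theta(\xi)$ vanishes. Differentiating this identity at $\xi_0$ gives
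$$\partial_v\partial_aq_i=\langle v,\partial_a\theta\rangle\,\partial_\theta q_i,\qquad\text{and hence}\qquad\partial_v^2\partial_aq_i=0. \tag{6.1}$$

*Step 2: all scores have the same direction.* Suppose that $\theta_i$ and $\theta_j$ are not parallel at some point of $U_i\cap U_j$. Then they are not parallel on an open set $U'$. By symmetry of $J_{P_x}$,
$$\langle J_{P_x}(\xi)\phi_i,\phi_j\rangle=\partial_{\phi_i}q_j=\partial_{\phi_j}q_i.$$
By (6.1), this function of $x$ is annihilated by $\partial_v^2$ for every $v\in\theta_i^\perp\cup\theta_j^\perp$. That union contains a basis of $\mathbb R^p$. So for each $\xi\in U'$, the function is a polynomial in $x$ of degree at most $p$.

As $x$ varies, these functions of $\xi\in U'$ therefore span a finite-dimensional space. By Lemma 7, only finitely many shapes occur on $D_0$. Lemma 1(iv) and connectedness reduce these to one shape, a contradiction.

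*Step 3: the direction does not depend on the index.* Some $U_{i_0}$ is nonempty, since otherwise Lemma 1(iii) would make $P_x$ constant. Work on a small ball in $U_{i_0}$, and put $\theta=\theta_{i_0}$. By Step 2, every $q_i(\xi,\cdot)$ is invariant along $\theta(\xi)^\perp$.

Fix $\xi$, and take $x$ and $x'=x+v$ in $D_0$ with $v\perp\theta(\xi)$. Put $J=J_{P_x}(\xi)$ and $J'=J_{P_{x'}}(\xi)$. By (6.1), $(J-J')a=0$ whenever $\langle v,\partial_a\theta\rangle=0$. Thus $J-J'$ is self-adjoint of rank at most one, and so is semidefinite. Then $J^{-1}-J'^{-1}$ is semidefinite as well.

Since $q_0(\xi,x)=q_0(\xi,x')$, the two laws have the same value of $w$. By (5.1), $J^{-1}-J'^{-1}$ has trace zero. Therefore $J=J'$.

It follows that $\partial_v\partial_aq_{i_0}=0$ for all $a$ and all $v\perp\theta$. As $\partial_\theta q_{i_0}\ne0$, (6.1) gives $\langle v,\partial_a\theta\rangle=0$. Because $\theta$ is a unit field, $\partial_a\theta=0$. So $\theta$ is constant on the ball. If $x-x'\perp\theta$, the maps $\widetilde Q_{P_x}$ and $\widetilde Q_{P_{x'}}$ agree on the ball, and Lemma 1(iii) gives $P_x=P_{x'}$. This proves (c).

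*Step 4: a common shape.* Now let $P_x$ be the law of $m(x)+\sigma(x)\mathcal E$. The functions $m$ and $\sigma$ are continuous by Lemma 1(ii). If $\sigma$ is constant, then (a) holds. Assume it is not, and fix $i$.

By Theorem 1 with $K=1$, each level set of $\langle Q_{\mathcal E}(\cdot),\phi_i\rangle$ is nowhere dense. So this function takes at least three distinct values $b_1,b_2,b_3$ on $\mathcal T$. Each $F_l=m_i+b_l\sigma$ is a ridge function. There are two alternatives.

First, two of the $F_l$ may be functions of a common affine function. Then so are $m_i$ and $\sigma$.

Otherwise, on every sufficiently large polytope the three directions $\theta_1,\theta_2,\theta_3$ are pairwise nonparallel. Choose $v_2\perp\theta_2$ and $v_3\perp\theta_3$, neither orthogonal to $\theta_1$. Since $F_1$ is a linear combination of $F_2$ and $F_3$, we have $\partial_{v_2}\partial_{v_3}F_1=0$. So $F_1$ is affine. By symmetry $F_2$ is affine too, and hence so are $m_i$ and $\sigma$.

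By Lemma 8(iii), the affine function through which $\sigma$ factors is unique up to an affine change. If the first alternative holds for every $i$, we obtain (c). If not, $\sigma$ is affine and we obtain (b). □

### 6.3 Proof of Theorem 3

*Proof.* Sufficiency follows from equivariance. For necessity, Lemma 2 and analyticity show that $x\mapsto\widetilde Q_{P_x}(\xi)$ is affine for every $\xi\in\mathbb B_+$.

Fix $x_0,x_1\in D$. Use subscripts $0,1$ for quantities at these points, and no subscript at their midpoint. Then $J=(J_0+J_1)/2$ and $w=(w_0+w_1)/2$. Put
$$M=J/w,\qquad M_k=J_k/w_k,\qquad\pi_k=w_k/(2w).$$
The weights $\pi_k$ are positive and sum to one, and $M=\pi_0M_0+\pi_1M_1$. Expanding the right side verifies the identity
$$\sum_{k=0}^1\pi_kM_k^{-1}-M^{-1}=\sum_{k=0}^1\pi_k(M_k^{-1}-M^{-1})M_k(M_k^{-1}-M^{-1}).$$
By (5.1), the left side is of trace class and has trace zero. Both terms on the right are positive operators, so they vanish. Hence $M_0=M_1$, that is,
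$$J_1=(r_1/r_0)\,J_0\quad\text{on }\mathbb B_+.$$

Applying this to $\phi_0$ gives $\nabla r_1=(r_1/r_0)\nabla r_0$. So $r_1/r_0$ is a positive constant $\sigma$, and $\widetilde Q_1=(b,0)+\sigma\widetilde Q_0$ for some $b$. By Lemma 1(iii), all the laws $P_x$ have one shape. Finally, $\widetilde Q_{P_x}=(m(x),0)+\sigma(x)\widetilde Q_{\mathcal E}$ is affine in $x$. Its last coordinate shows that $\sigma$ is affine, and then $m$ is affine. □

## 7 Proofs of the Corollaries and the Proposition

### 7.1 Proof of Corollary 1

*Proof.* The constant function and all the functions $\langle Q(\cdot\mid x),\phi\rangle$ lie in the span of $1,\theta_1,\dots,\theta_L$. By Theorem 1 there are at most $L$ shapes. Under continuity, Lemma 1(iv) partitions $D$ into finitely many closed sets, one for each shape. If $D$ is connected, there is only one such set. □

### 7.2 Proof of Corollary 2

*Proof.* Suppose the infimum is zero at $\tau$. Each score of $Q(\tau\mid\cdot)$ is then a uniform limit of ridge functions, and it is continuous by Lemma 2 with $s=0$. By Lemma 8(ii) and (iii), $Q(\tau\mid\cdot)\in\mathcal G$. Theorem 2 shows that such indices form a nowhere dense set. □

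### 7.3 Proof of Proposition 1

*Proof.* Let $f_0$ be the standard Gaussian density on $\mathbb R^d$, and put $g_0=\|\cdot\|*f_0$. Then $g_0$ is smooth with positive definite Hessian. Its Legendre transform $h_0$ has gradient $Q_0$, the Gaussian quantile map, which is a diffeomorphism from the unit ball onto $\mathbb R^d$.

Choose linearly independent smooth functions $\vartheta_1,\dots,\vartheta_p$ supported in $\{\|\tau\|\le1/2\}$, and put $h_x=h_0+\sum_lx_l\vartheta_l$. For small $x$, the Hessian of $h_x$ is positive definite, and $\nabla h_x$ is proper. So $\nabla h_x$ is again a diffeomorphism onto $\mathbb R^d$. The Legendre transform $g_x$ of $h_x$ is smooth in $(x,y)$ and equals $g_0$ outside a fixed compact set.

For odd $d$, there is a constant $c_d\ne0$ such that $c_d\|y\|$ is a fundamental solution of $\Delta^{(d+1)/2}$. Define
$$f_x=f_0+c_d\,\Delta^{(d+1)/2}(g_x-g_0).$$
The perturbation has integral zero and a fixed compact support, and it tends uniformly to zero with $x$. For small $x$, therefore, $f_x$ is a density between $f_0/2$ and $2f_0$, and $A_1$–$A_3$ hold. Moreover $\|\cdot\|*f_x=g_x$. The quantile map of $f_x$ is thus
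$$Q(\tau\mid x)=Q_0(\tau)+\sum_{l=1}^px_l\nabla\vartheta_l(\tau),$$
which is affine in $x$.

Suppose that $Q(\cdot\mid x)=b+\sigma Q(\cdot\mid x')$. Restricting to $\|\tau\|>1/2$ gives $\sigma=1$ and $b=0$. Linear independence of the $\vartheta_l$ then gives $x=x'$. □
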